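# The Breakdown Point of Adaptive Learning Rates in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive decentralized federated learning (aDFL) limits the influence of abnormal clients by giving smaller learning rates to clients with larger gradients. Its theory needs either a vanishing fraction of abnormal clients or an initial estimator that is already robust. We determine how many abnormal clients this principle can tolerate on its own. If the normal clients' risks have condition number $\kappa$, the answer in the worst case over the dimension is exactly
$$\varrho^*(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Above this fraction, one linear regression problem defeats every small-step rule that favors smaller gradients. Below it, the Cauchy weight $1/(1+x^2)$ with a slowly increasing scale attains the oracle property without an initial estimator. We show that the Cauchy weight is the fastest-decaying weight that reaches $\varrho^*$ in this way, and that the exponential weight of aDFL does not reach it. For high-dimensional Gaussian regression, we also find the exact limiting error of the best such rule.

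## 1 Introduction

In decentralized federated learning (DFL), clients fit a common model by averaging estimates with their neighbors and taking local gradient steps. Clients with corrupted data bias the result. The usual defenses filter the messages in each neighborhood, so they depend on where the abnormal clients sit in the network.

Wu, Wang, Gao and Wang (2025) proposed a defense without this dependence. In their aDFL method, a client with gradient $g$ multiplies its learning rate by $\exp(-\lambda\|g\|)$. They prove the oracle property: aDFL is asymptotically equivalent to the estimator that uses only the normal clients. However, the gradients must be evaluated at a consistent initial estimator. With standard DFL as the initializer, their result covers an abnormal fraction $\varrho=o(1/\log N)$, where $N$ is the total sample size. Their experiments succeed at $\varrho=0.3$, and they also give a multi-stage version that recomputes the weights.

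This raises a natural question. *How large a fraction of abnormal clients can be overcome by learning rates alone, and which weight function does it?* We answer both parts.

**Theoretically**, we show that the limit is $\varrho^*(\kappa)$. The impossibility result covers every rule that never prefers a client with consistently larger gradients. Such a rule may use memory, randomization and global coordination, and the result persists under sampling noise. The limit is of order $\kappa^{-1/2}$, whereas the earlier guarantees known to us for gradient filters are of order $\kappa^{-1}$ in this setting.

**Algorithmically**, we attain the limit by making two changes to aDFL. We replace $e^{-x}$ by $1/(1+x^2)$, and we increase $\lambda$ gradually. The method has the oracle property for every $\varrho<\varrho^*(\kappa)$ and every placement of the abnormal clients.

Section 2 discusses earlier work. Section 3 sets up the problem and gives the impossibility results. Section 4 presents the algorithm and its optimality. Section 5 evaluates the formulas, and Section 6 concludes. Proofs are in the Appendix.

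## 2 Related Work

**Robust decentralized learning.** Fang et al. (2022) and He et al. (2022) aggregate robustly within neighborhoods. Zhang et al. (2026) identify and remove abnormal clients. They need a robust warm-up and a connected subgraph of normal clients. These works allow forged messages, which we do not. For poisoned labels, Peng et al. (2026) bound the error of weighted averaging independently of the topology. Our starting point is the data-contamination model of Wu et al. (2025).

**Gradient filters and conditioning.** Discarding the largest gradients is known to succeed for $\varrho<1/(1+2\kappa)$ (Gupta and Vaidya, 2020; Liu et al., 2021). That result needs strong convexity only of averaged losses. Allouah et al. (2023) obtain a breakdown point of order $1/(2+B^2)$ under a gradient dissimilarity parameter $B$, and $B^2$ can be of order $\kappa$ in our setting.

The closest calculation is due to Turan et al. (2021). They show that normalized gradient descent on one function survives random corruption with probability below $\cos\phi/(1+\cos\phi)$. Here $\phi$ bounds the angle between the descent direction and the direction to the minimizer. Inserting Kantorovich's bound on $\phi$ gives the number $\varrho^*$, and we claim no novelty for that step. Our contributions are the matching impossibility result, attainment together with the oracle property, and the identification of the extremal weight.

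**Robust regression and annealing.** The Cauchy weight is classical (Holland and Welsch, 1977). Tightening a robust loss gradually goes back at least to Blake and Zisserman (1987). Mukhoty et al. (2019) analyze a staged reweighting scheme through shrinking balls, as we do. The breakdown point of generalized M-estimators is known to fall with the dimension (Maronna et al., 1979; Martin et al., 1989), and the bias of the geometric median grows with it (Lai et al., 2016). Theorem 4 is a client-level counterpart that also covers redescending and time-varying weights.

To our knowledge, none of these results determines the limit of gradient-norm weighting as a class of algorithms.

## 3 Gradient-Norm Weighted DFL

We write $\|\cdot\|$ for the Euclidean and operator norms. Dots denote derivatives in $\theta$. The constants $c,C>0$ do not depend on $M$ or $n$. Limits are taken as $M,n\to\infty$ with $\log M=o(n)$. The dimension $p$ is fixed except in Section 4.3.

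### 3.1 Problem Description

The $M$ clients are split into a normal set $\mathcal G$ and an abnormal set $\mathcal A$, with $|\mathcal A|=\varrho M$. The fraction $\varrho\in(0,1/2)$ is fixed, and we ignore rounding.

A normal client $m$ holds $n$ observations $X_{mi}$ from a distribution $\mathcal P_m$. Its loss is $\mathcal L_m(\theta)=n^{-1}\sum_i\ell(X_{mi};\theta)$ and its risk is $F_m=\mathbb E\mathcal L_m$. All normal risks are minimized at $\theta_0$. Put $N=Mn$. The oracle estimator $\widehat\theta_{\mathcal G}$ minimizes $\sum_{m\in\mathcal G}\mathcal L_m$.

Abnormal clients follow the protocol. Their losses are arbitrary differentiable functions, which may depend on the algorithm and on the normal data.

### 3.2 The Weighted DFL Framework

All clients start from a nonrandom point $\theta^{(0)}$. Given a network matrix $W=(w_{mk})$ and weights $\gamma_{t,m}\in[0,1]$, they iterate
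$$\widetilde\theta^{(t,m)}=\sum_k w_{mk}\widehat\theta^{(t,k)},\qquad
\widehat\theta^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha\gamma_{t,m}\dot{\mathcal L}_m\big(\widetilde\theta^{(t,m)}\big).\tag{3.1}$$
We measure accuracy by $\operatorname{Err}_t(\theta)=\{M^{-1}\sum_m\|\widehat\theta^{(t,m)}-\theta\|^2\}^{1/2}$.

Call a weighting rule **monotone** if $\gamma_{t,m}\ge\gamma_{t,k}$ whenever client $m$ has had a strictly smaller gradient norm than client $k$ in every round up to $t$, both before and after averaging. Nothing else is required. Standard DFL, clipping and discarding the largest gradients are all monotone. So is multi-stage aDFL, with any decreasing weight function and any data-driven tuning.

**Condition 1 (Curvature).** There are constants $0<\mu\le L$ and $R_0\ge\|\theta^{(0)}-\theta_0\|$ such that $\mu I\preceq\ddot F_m(\theta)\preceq LI$ whenever $m\in\mathcal G$ and $\|\theta-\theta_0\|\le R_0$.

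**Condition 2 (Smoothness).** The normal observations are independent. The loss $\ell(X;\cdot)$ is convex, and $\dot\ell(X;\cdot)$ and $\ddot\ell(X;\cdot)$ are $K(X)$-Lipschitz. Moreover, $\mathbb E_mK^2(X)+\mathbb E_m\|\dot\ell(X;\theta_0)\|^4\le C$ for $m\in\mathcal G$.

**Condition 3 (Network).** $W$ is doubly stochastic, and $\|W-M^{-1}\mathbf 1\mathbf 1^\top\|\le\rho<1$. Here $\rho$ may depend on $M$.

**Condition 4 (Non-vanishing bias).** There are constants $\flat,r_0>0$ such that, with probability tending to one, $\|\dot{\mathcal L}_m(\theta)\|\ge\flat$ for all $m\in\mathcal A$ and $\|\theta-\theta_0\|\le r_0$.

Condition 1 is stronger than the curvature at $\theta_0$ assumed by Wu et al., because we start far from $\theta_0$. Condition 2 asks for fewer moments than they do. Condition 3 can be met on every connected undirected graph, although it excludes the slight imbalance that they allow. Condition 4 follows from their conditions when $M=o(n)$, by Chebyshev's inequality. We use it only for the oracle property.

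Define
$$\kappa=\frac L\mu,\qquad \beta=\frac{2\sqrt\kappa}{1+\kappa},\qquad \varrho^*=\frac{\beta}{1+\beta}=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Let $v=\theta-\theta_0$ with $\|v\|\le R_0$, and let $g=\dot F_m(\theta)$ for a normal client. Then $g=Hv$ for an averaged Hessian $H$, and $(H-\mu I)(LI-H)\succeq0$. This gives the standard inequality
$$(\mu+L)\langle g,v\rangle\ \ge\ \|g\|^2+\mu L\|v\|^2.\tag{3.2}$$
In particular, $\langle g,v\rangle\ge\beta\|g\|\|v\|$, which is Kantorovich's bound.

### 3.3 The Limits of Monotone Rules

We first note that repeating the aDFL stage does not remove the need for a good initializer.

**Proposition 1 (Multi-stage aDFL).** *For every $\varrho\in(0,1/2)$ there is a Gaussian location model, with $p=\kappa=1$, in which the following holds. Start multi-stage aDFL at the whole-sample estimator, use the weights $\exp(-\lambda_n\|\dot{\mathcal L}_m\|)$ with $\lambda_n\to\infty$, and solve each stage exactly. Then the error is $1+o_p(1)$, uniformly over the stages.*

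Section 4 shows that this failure can be avoided. The next one cannot be avoided by any monotone rule.

**Theorem 1 (Barrier for monotone rules).** *Let $\varrho>\varrho^*(\kappa)$ and $D>0$.*

*(a) For every $p\ge\max\{2,\beta^{-2}\}$ there are Gaussian linear models on the clients, satisfying Conditions 1, 2 and 4, and a constant $c>0$ with the following property. Under Condition 3 and $\alpha\sqrt M\le c(1-\rho)$, with probability tending to one,*
$$\inf_{t\ge0}\operatorname{Err}_t(\theta_0)\ge D\quad\text{for all monotone rules simultaneously.}$$

*(b) If $p$ is large enough in terms of $\kappa$ and $\varrho$, the abnormal risks can also be taken to have Hessians between $\mu I$ and $LI$.*

Wu et al. also assume that $\alpha\sqrt M$ is small. This keeps the clients near consensus.

In the construction, all normal gradients have the same length and make the largest angle allowed by (3.2). Their sideways components cancel, so their net pull is proportional to $(1-\varrho)\beta$. The abnormal clients can pull back in proportion to $\varrho$ while keeping slightly smaller gradients. A monotone rule must then trust them at least as much as the normal clients.

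**Remark 1 (Using directions).** Without noise, even a server that sees all the gradient vectors gains little. Let $k=\lfloor1/\varrho^*\rfloor$, so that $1/(k-1)\ge\beta$. In dimension $p\ge k$, the matrices (A.4) let us arrange $k$ equal groups, only one of them abnormal, whose gradients at $\theta^{(0)}\ne\theta_0$ form a regular simplex centered at zero. Every deterministic aggregator that is permutation invariant and orthogonally equivariant then returns zero. It therefore fails at the fraction $1/k$, which equals $\varrho^*$ when $1/\varrho^*$ is an integer. Unlike Theorem 1, this argument relies on exact symmetry.

## 4 Annealed aDFL

### 4.1 The Algorithm and Its Oracle Property

Inequality (3.2) suggests the weight to use. Suppose $\|v\|\le R\le R_0$, and take $\lambda=1/(\sqrt{\mu L}\,R)$. The right side of (3.2) is then at least $\mu L\|v\|^2(1+\lambda^2\|g\|^2)$. Hence
$$\Big\langle\frac{g}{1+\lambda^2\|g\|^2},\,v\Big\rangle\ \ge\ \frac{\mu L}{\mu+L}\|v\|^2.\tag{4.1}$$
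On the sphere $\|v\|=R$, each normal client therefore pulls inward with force at least $\beta/(2\lambda)$. No client can exert a force above $1/(2\lambda)$. The net force points inward when $(1-\varrho)\beta>\varrho$, that is, when $\varrho<\varrho^*$. We can then shrink $R$ by increasing $\lambda$.

**Algorithm 1 (Annealed aDFL).**

*Input:* $W$, $\theta^{(0)}$, learning rate $\alpha$, scales $\lambda_0\le\lambda_\infty$, and growth rate $\nu$.

For $t=0,1,\dots$, each client $m$ does the following.

1. Set $\lambda_t=\min\{\lambda_0(1+\nu)^t,\lambda_\infty\}$.
2. Compute $\widetilde\theta^{(t,m)}=\sum_kw_{mk}\widehat\theta^{(t,k)}$ and $g=\dot{\mathcal L}_m(\widetilde\theta^{(t,m)})$.
3. Set $\widehat\theta^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha g/(1+\lambda_t^2\|g\|^2)$.

This rule is monotone. Like standard DFL, it uses one gradient and one exchange of estimates per round.

**Theorem 2 (Convergence and oracle property).** *Assume Conditions 1–3 and $\varrho<\varrho^*(\kappa)$. Let $\lambda_0=1/(\sqrt{\mu L}R_0)$ and $\lambda_\infty=o(\sqrt n)$. Take $\alpha\le c(1-\rho)$ and $\nu=c\alpha$, where $c>0$ is any sufficiently small constant.*

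*(a) With probability tending to one, for all abnormal losses and all $t$,*
$$\operatorname{Err}_t(\theta_0)\le\frac{2}{\sqrt{\mu L}\,\lambda_t}.$$

*(b) Assume also Condition 4, $N^{1/4}=o(\lambda_\infty)$ and $\alpha\le(1-\rho)N^{-1/4}$. Then*
$$\sup_{t\ge C\alpha^{-1}\log N}\operatorname{Err}_t(\widehat\theta_{\mathcal G})=o_p(N^{-1/2}).$$

A suitable $\lambda_\infty$ exists whenever $M=o(n)$; one choice is $(n^3M)^{1/8}$. Wu et al. require $M\log^2N=o(n)$ and $\alpha=O(N^{-1/2})$. If the curvature bounds hold on all of $\mathbb R^p$, then $R_0$ can be enlarged freely. In that case $\lambda_0$ and $c$ need only be small enough, and $\mu$, $L$ and $\varrho$ need not be known exactly.

Theorems 1 and 2 together show that $\varrho^*(\kappa)$ is the breakdown point of the class of monotone rules.

**Remark 2 (Local computation).** With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we have $\varrho^*=(1-q^2)/2$. Consider noiseless quadratic losses, and let each client replace its gradient by the displacement from $\tau$ local gradient steps with fixed coefficients. This replaces its Hessian $H$ by $Q(H)$, where $Q$ has degree at most $\tau$ and $Q(0)=0$. Among such polynomials that are positive on $[\mu,L]$, Chebyshev's theorem gives
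$$\min_Q\frac{\max Q-\min Q}{\max Q+\min Q}=\frac{2q^\tau}{1+q^{2\tau}}.$$
Since $(\kappa-1)/(\kappa+1)=2q/(1+q^2)$, the best choice replaces $q$ by $q^\tau$. By the proofs of Theorems 1(b) and 2(a), the best dimension-free breakdown point is then $(1-q^{2\tau})/2$. It tends to $1/2$, the value for a median of fully solved local fits.

### 4.2 The Choice of the Weight Function

Suppose Algorithm 1 uses weights $\pi(\lambda_t\|g\|)$ for another function $\pi$. Call $\pi:[0,\infty)\to[0,1]$ *redescending* if it is continuous and nonincreasing, and if $\psi(x)=x\pi(x)$ has a unique maximizer and tends to zero at infinity. By rescaling $\lambda$, we may place the maximizer at $x=1$. Both $e^{-x}$ and $1/(1+x^2)$ already have this normalization.

**Theorem 3 (Extremality of the Cauchy weight).** *Let $p\ge2$, and let $\pi$ be redescending and normalized as above. There is $\varrho_\pi\le\varrho^*(\kappa)$ with the following property. For every $\varrho>\varrho_\pi$, there are normal clients satisfying Conditions 1 and 2, with $\|\theta^{(0)}-\theta_0\|=1$, such that for any fixed $\lambda_0,B>0$ some quadratic abnormal losses force*
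$$\mathbb P\Big\{\inf_t\operatorname{Err}_t(\theta_0)\ge1/2\Big\}\to1.$$
*This holds under Condition 3 for all $\lambda_\infty$, all $\nu\le B\alpha$ and all $\alpha\sqrt M\le c(1-\rho)$. Moreover, $\varrho_\pi<\varrho^*(\kappa)$ unless*
$$\frac{\pi(x)}{\pi(1)}\ \ge\ \frac{2}{1+x^2}\qquad\text{for all }x\in[\kappa^{-1/2},\kappa^{1/2}].\tag{4.2}$$

The Cauchy weight satisfies (4.2) with equality. Among redescending weights that reach $\varrho^*(\kappa)$ for every $\kappa$, it is therefore the smallest at every point after normalization.

The exponential weight violates (4.2) at every $x>1$. Indeed, $(1+x^2)e^{1-x}$ equals $2$ at $x=1$ and has derivative $-(x-1)^2e^{1-x}$. So it is strictly suboptimal for every $\kappa>1$, even with annealing.

### 4.3 High-Dimensional Regression

Theorem 1 uses specially chosen Hessians. The same obstruction arises among identically distributed normal clients when $p$ is comparable to $n$.

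Let the normal clients use the loss $(Y-X^\top\theta)^2/2$. Their observations are independent, with $Y=X^\top\theta_0+\sigma\varepsilon$, $(X,\varepsilon)\sim N(0,I_{p+1})$ and $\sigma>0$. Suppose $p/n\to\zeta\in(0,\infty)$. Put $s(x)=\{(1+\zeta)x^2+\zeta\sigma^2\}^{1/2}$ and
$$R^*=\sigma\varrho\sqrt{\frac{\zeta}{1-2\varrho-\zeta\varrho^2}}\quad\text{if }\ \varrho<\frac1{1+\sqrt{1+\zeta}},\qquad R^*=\infty\quad\text{otherwise}.$$

**Theorem 4 (Exact limiting error).** *Assume this model and Condition 3.*

*(a) Fix $R>R^*$ and a constant $R_0\ge\max\{R,\|\theta^{(0)}-\theta_0\|\}$. Run Algorithm 1 with $\lambda_0=1/s(R_0)$, $\lambda_\infty=1/s(R)$, $\alpha=o(1-\rho)$ and $\nu=c\alpha$ for a small constant $c$. Then $\sup_{t\ge C/\alpha}\operatorname{Err}_t(\theta_0)\le R+o_p(1)$, uniformly over abnormal losses.*

*(b) Fix $0<\eta<R<R^*$, and let $\|\theta^{(0)}-\theta_0\|=R$. There are quadratic abnormal losses and $c>0$ such that, with probability tending to one, every monotone rule with $\alpha\sqrt M\le c(1-\rho)$ has $\inf_t\operatorname{Err}_t(\theta_0)\ge R-\eta$.*

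Thus $R^*$ is the best worst-case error of monotone rules, and their breakdown point is the limit of $\sqrt n/(\sqrt n+\sqrt{n+p})$. The theorem includes $p>n$, where local least squares fits are not unique. The losses in (b) can be realized by $p$ poisoned observations per abnormal client.

## 5 Numerical Illustration

The table compares $\varrho^*$ with the guarantee for discarding the largest gradients. Its entries are evaluations of the formulas; we report no simulations.

| $\kappa$ | 1 | 4 | 10 | 100 | $10^4$ |
|---|---|---|---|---|---|
| $1/(1+2\kappa)$ | 0.333 | 0.111 | 0.048 | 0.005 | 0.00005 |
| $\varrho^*(\kappa)$ | 0.500 | 0.444 | 0.365 | 0.165 | 0.020 |

The homogeneous simulations of Wu et al. have $p=50$, $n=100$ and $\sigma=1$. At this ratio, Theorem 4 gives a breakdown point of $0.449$. At $\varrho=0.3$ it gives a worst-case error of $R^*=0.356$.

## 6 Conclusion

Favoring clients with small gradients can overcome an abnormal fraction up to $2\sqrt\kappa/(1+\sqrt\kappa)^2$, and in general no more. Annealed Cauchy weights reach this limit and keep the oracle property.

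Three limitations remain. First, the barrier concerns monotone rules near consensus, and Remark 2 shows how local computation raises it. Second, for $2\le p<(1+\kappa)^2/(4\kappa)$ we prove sharpness only for the annealed rules of Theorem 3, not for all monotone rules. Third, as in aDFL, abnormal clients must follow the protocol.

## Appendix: Proofs

Let $\bar\theta^{(t)}=M^{-1}\sum_m\widehat\theta^{(t,m)}$ and $d_t=\operatorname{Err}_t(\bar\theta^{(t)})$, so that $d_0=0$. For every $\theta$,
$$\|\bar\theta^{(t)}-\theta\|\le\operatorname{Err}_t(\theta)\le\|\bar\theta^{(t)}-\theta\|+d_t.$$
Averaging preserves $\bar\theta^{(t)}$ and multiplies the disagreement by at most $\rho$. Every client is thus within $\sqrt M d_t$ of $\bar\theta^{(t)}$, both before and after averaging. If all local steps in round $t$ have length at most $h_t$, then
$$d_{t+1}\le\rho d_t+h_t.\tag{A.1}$$

### A.1 A Tracking Lemma

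Put $\Psi(x)=x/(1+\|x\|^2)$. This map is odd, has norm at most $1/2$, and has bounded second and third derivatives. It is 1-Lipschitz, since its Jacobian is symmetric with eigenvalues $(1+\|x\|^2)^{-1}$ and $(1-\|x\|^2)(1+\|x\|^2)^{-2}$. Define
$$V_\lambda(\theta)=\frac1{M\lambda}\sum_{m\in\mathcal G}\Psi\big(\lambda\dot{\mathcal L}_m(\theta)\big).$$

**Lemma 1.** *Let $\dot{\mathcal L}_m$ be $K_m$-Lipschitz for $m\in\mathcal G$, with $M^{-1}\sum_{\mathcal G}K_m^2\le K^2$. Let radii $R_t$ satisfy $R_0\ge\|\theta^{(0)}-\theta_0\|$, $B^{-1}\le\lambda_tR_t\le B$ and $R_{t+1}\ge(1-B\nu)R_t$. Suppose that, for some $\delta\in(0,1]$,*
$$\lambda_t\langle V_{\lambda_t}(\theta_0+R_tu),u\rangle\ge\varrho/2+\delta\quad\text{for all }t\text{ and all unit vectors }u.\tag{A.2}$$
*There is $c=c(\delta,B,K)>0$ such that, if $\alpha\le c(1-\rho)$ and $\nu\le c\alpha$, Algorithm 1 satisfies*
$$\|\bar\theta^{(t)}-\theta_0\|\le R_t,\qquad d_t\le\frac{\alpha}{(1-\rho)\lambda_t}\qquad\text{for all }t.$$

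*Proof.* We use induction on $t$. Each local step has length at most $\alpha/(2\lambda_t)$. By (A.1) and $\nu\le(1-\rho)/2$,
$$\lambda_{t+1}d_{t+1}\le(1+\nu)\frac{1+\rho}{2}\cdot\frac{\alpha}{1-\rho}\le\frac\alpha{1-\rho}.$$

Write $\bar\theta^{(t)}-\theta_0=r_tu$ with $r_t\ge0$ and $\|u\|=1$. Put $\Delta=\bar\theta^{(t)}-\bar\theta^{(t+1)}$, so that $\|\Delta\|\le\alpha/(2\lambda_t)$. If $r_t\le R_t-\alpha/\lambda_t$, then $r_{t+1}\le R_t-\alpha/(2\lambda_t)$.

Otherwise $\bar\theta^{(t)}$ is within $\alpha/\lambda_t$ of $\theta_0+R_tu$, and $r_t\ge R_t/2$. By Cauchy–Schwarz, the normal clients' contribution to $\Delta$ is within $\alpha K(d_t+\alpha/\lambda_t)$ of $\alpha V_{\lambda_t}(\theta_0+R_tu)$. The abnormal contribution has norm at most $\alpha\varrho/(2\lambda_t)$. Therefore
$$r_{t+1}\le r_t-\langle\Delta,u\rangle+\frac{\|\Delta\|^2}{2r_t}\le R_t-\frac{\alpha}{\lambda_t}\Big(\delta-\frac{2K\alpha}{1-\rho}-\frac{\alpha B}{4}\Big).$$

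For small $c$, both cases give
$$r_{t+1}\le R_t-\frac{\alpha\delta}{2\lambda_t}\le\Big(1-\frac{\alpha\delta}{2B}\Big)R_t\le R_{t+1}.\qquad\square$$

### A.2 Proof of Theorem 2

**(a)** Let $K_m=n^{-1}\sum_iK(X_{mi})$. These variables have bounded means and variances $O(1/n)$. So $M^{-1}\sum_{\mathcal G}K_m^2$ is at most a constant $K^2$ with probability tending to one.

Let $\xi_m=\sup_{\|\theta-\theta_0\|\le R_0}\|\dot{\mathcal L}_m(\theta)-\dot F_m(\theta)\|$. The maximal inequality for Lipschitz parametric classes gives $\mathbb E\xi_m\le Cn^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Hence $\xi=M^{-1}\sum_{\mathcal G}\xi_m=O_p(n^{-1/2})$.

Take $R_t=1/(\sqrt{\mu L}\lambda_t)$. By (4.1) and the Lipschitz property of $\Psi$, the left side of (A.2) is at least $(1-\varrho)\beta/2-\lambda_\infty\xi$. Since $\lambda_\infty\xi=o_p(1)$, (A.2) holds with $\delta=\{(1-\varrho)\beta-\varrho\}/4$, with probability tending to one. This event involves only the normal data. Lemma 1 now gives (a).

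**(b)** After $O(\alpha^{-1}\log N)$ rounds we have $\lambda_t=\lambda_\infty$. Write $\lambda=\lambda_\infty$ and $V=V_\lambda$.

From then on $d_t\le N^{-1/4}/\lambda=o(N^{-1/2})$, and all clients are within $o(1)$ of $\theta_0$. By Condition 4, each abnormal step has length at most $\alpha/(\lambda^2\flat)=\alpha\,o(N^{-1/2})$. Thus
$$\bar\theta^{(t+1)}=\bar\theta^{(t)}-\alpha V(\bar\theta^{(t)})+\alpha e_t,\qquad\sup_t\|e_t\|=o_p(N^{-1/2}).\tag{A.3}$$

*Step 1: localization.* Define $V^F$ like $V$, with $\dot F_m$ in place of $\dot{\mathcal L}_m$, and put $\bar\mu=\mu L/(\mu+L)$. For $v=\theta-\theta_0$ with $\|v\|\le R_t$, we have $\|V-V^F\|\le\xi$ and $\|V^F\|\le L\|v\|$. By (4.1), we also have $\langle V^F,v\rangle\ge\bar\mu\|v\|^2/2$. For small $\alpha$ it follows that
$$r_{t+1}\le(1-\alpha\bar\mu/4)r_t+\alpha(\xi+\|e_t\|).$$
After another $O(\alpha^{-1}\log N)$ rounds, $\sup_tr_t=O_p(n^{-1/2})$.

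Let $\mathbb B$ be the ball about $\theta_0$ of radius $b_n=(\lambda\sqrt n)^{-1/2}$. Then $n^{-1/2}=o(b_n)$ and $\lambda b_n\to0$. So the averages remain in $\mathbb B$ from then on, with probability tending to one.

*Step 2: the Jacobian.* Put $g_m=\dot{\mathcal L}_m(\theta_0)$ and $\Omega=M^{-1}\sum_{\mathcal G}\ddot F_m(\theta_0)\succeq\mu I/2$. Since $\|D\Psi(x)-I\|\le C\|x\|$,
$$\sup_{\mathbb B}\|DV-\Omega\|\le\frac1M\sum_{m\in\mathcal G}\Big\{C\lambda(\|g_m\|+K_mb_n)K_m+K_mb_n+\|\ddot{\mathcal L}_m(\theta_0)-\ddot F_m(\theta_0)\|\Big\}.$$
The right side has expectation $o(1)$. The same bound applies to the Hessian of $M^{-1}\sum_{\mathcal G}\mathcal L_m$.

Let $\bar g=M^{-1}\sum_{\mathcal G}g_m$, which is $O_p(N^{-1/2})$. Convexity and Taylor expansion give
$$\widehat\theta_{\mathcal G}=\theta_0-\Omega^{-1}\bar g+o_p(N^{-1/2}).$$

*Step 3: the effect of the weights.* Let $T(g)=g-\lambda^{-1}\Psi(\lambda g)$, so that $\bar g-V(\theta_0)=M^{-1}\sum_{\mathcal G}T(g_m)$. We have $\|T(g)\|\le\lambda\|g\|^2$ and $\mathbb E\|g_m\|^4=O(n^{-2})$. The variance of this average is therefore $O\{\lambda^2/(Mn^2)\}=o(1/N)$.

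For its mean, replace the $n$ summands of $g_m$ one at a time by centered Gaussian vectors with the same covariance. The third derivatives of $T$ are $O(\lambda^2)$, so each replacement changes $\mathbb ET$ by $O(\lambda^2n^{-3})$. The final expectation is zero because $T$ is odd. Hence $\|\mathbb ET(g_m)\|=O(\lambda^2/n^2)=o(1/n)$. This is $o(N^{-1/2})$, because $\sqrt N=o(\lambda^2)=o(n)$.

We conclude that $V(\theta_0)=\bar g+o_p(N^{-1/2})$. By Step 2, $V(\widehat\theta_{\mathcal G})=o_p(N^{-1/2})$.

*Step 4: contraction.* By Step 2, the map $\theta\mapsto\theta-\alpha V(\theta)$ is $(1-\alpha\mu/4)$-Lipschitz on $\mathbb B$ with probability tending to one. Then (A.3) gives, uniformly in $t$,
$$\|\bar\theta^{(t+1)}-\widehat\theta_{\mathcal G}\|\le(1-\alpha\mu/4)\|\bar\theta^{(t)}-\widehat\theta_{\mathcal G}\|+\alpha\,o_p(N^{-1/2}).$$
Iterating for $O(\alpha^{-1}\log N)$ rounds and adding $d_t$ proves (b). $\square$

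### A.3 Proof of Proposition 1

Give the normal clients mean $0$. Give half of the abnormal clients mean $1$, and the other half mean $2/\varrho-1>3$. All local sample means are uniformly within $o_p(1)$ of these values. The whole-sample mean is $1+o_p(1)$.

Suppose a stage starts within $1/4$ of $1$. The clients with mean $1$ then receive weight at least $e^{-\lambda_n/3}$, and all others receive at most $e^{-2\lambda_n/3}$. The stage returns the weighted mean of the local means. This is $1+o_p(1)$, uniformly over such starting points. Induction over the stages completes the proof. $\square$

### A.4 A Trapping Lemma

**Lemma 2.** *Let each normal gradient be $K$-Lipschitz. Suppose that $g_m=\dot{\mathcal L}_m(\theta^{(0)})$ satisfies, for some $s>0$ and $\epsilon\in(0,1)$,*
$$s\le\|g_m\|\le2s\quad(m\in\mathcal G),\qquad\max_{w\in[0,1]^{\mathcal G}}\Big\|\sum_{m\in\mathcal G}w_mg_m\Big\|\le(1-\epsilon)s|\mathcal A|.$$
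*Let $A\ge8K/(\epsilon\varrho)$. Suppose every abnormal gradient is within $\epsilon s/8$ of $A(\theta-\theta^{(0)})$ on the ball $\|\theta-\theta^{(0)}\|\le s/A$. If $\alpha\sqrt M\le\epsilon(1-\rho)/(24A)$, then under every monotone rule all clients stay in this ball forever.*

*Proof.* Take $\theta^{(0)}=0$. We show by induction that
$$A\|\bar\theta^{(t)}\|\le(1-\epsilon/2)s,\qquad A\sqrt Md_t\le\epsilon s/8.$$
Suppose these bounds hold up to round $t$. Every point visited so far then has norm at most $(1-3\epsilon/8)s/A$. So every abnormal gradient has had norm at most $(1-\epsilon/4)s$.

Every normal gradient has been within $Ks/A\le\epsilon\varrho s/8$ of $g_m$. Its norm has thus been between $(1-\epsilon/8)s$ and $3s$. By monotonicity, every normal weight in round $t$ is at most the average abnormal weight $\bar\gamma$.

Applying (A.1) with $h_t=3\alpha s$ gives the bound on $d_{t+1}$. If $\bar\gamma=0$, the average does not move. Otherwise
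$$A\bar\theta^{(t+1)}=(1-\alpha\varrho\bar\gamma A)\,A\bar\theta^{(t)}-\alpha\varrho\bar\gamma A\,z.$$
Here $z$ equals $|\mathcal A|^{-1}\sum_{\mathcal G}(\gamma_{t,m}/\bar\gamma)g_m$ plus three errors. They come from the change in the normal gradients, the disagreement of the abnormal clients, and the approximation of the abnormal gradients. Each has norm at most $\epsilon s/8$, so $\|z\|\le(1-5\epsilon/8)s$.

Since $\alpha A\le1$, the display is a convex combination of two vectors of norm at most $(1-\epsilon/2)s$. $\square$

### A.5 Proof of Theorem 1

By rescaling, we may assume $\mu L=1$, and it suffices to obtain an error of at least $1/2$. By translation, take $\theta_0=0$.

Fix a unit vector $e$. For $s\in[\mu,L]$, put $a_s=\beta(1+s^2)/2\in[\mu,L]$ and $b_s=\{(L-a_s)(a_s-\mu)\}^{1/2}$. For a unit vector $u\perp e$, define
$$H(s,u)=\begin{pmatrix}a_s&b_s\\ b_s&\mu+L-a_s\end{pmatrix}\ \text{in the basis }(e,u),\tag{A.4}$$
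and let $H(s,u)$ equal $\mu I$ on the orthogonal complement. The displayed block has trace $\mu+L$ and determinant $\mu L$, so its eigenvalues are $\mu$ and $L$. The vector $H(s,u)e=a_se+b_su$ has norm $s$.

Let $u_1,\dots,u_p$ be unit vectors forming a regular simplex in $e^\perp$. They sum to zero, and $\langle u_i,u_j\rangle=-1/(p-1)$ for $i\ne j$. Split the normal clients into $p$ equal groups. Group $j$ follows a Gaussian linear model with coefficient $0$ and design covariance $H_j=H(1,u_j)$. Then
$$H_je=\beta e+\sqrt{1-\beta^2}\,u_j.$$
Since $\log M=o(n)$, sample gradients and Hessians converge to their population values in probability, uniformly over clients and over bounded sets.

**(a)** Take $\theta^{(0)}=e$. For $i\ne j$,
$$\langle H_ie,H_je\rangle=\frac{p\beta^2-1}{p-1}\ge0.$$
The norm of a sum of these vectors with weights in $[0,1]$ is therefore largest when all weights are one. It follows that $\|g_m\|=1+o_p(1)$ uniformly, and
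$$\max_w\Big\|\sum_{m\in\mathcal G}w_mg_m\Big\|=\{\beta+o_p(1)\}|\mathcal G|.$$
Since $(1-\varrho)\beta<\varrho$, the conditions of Lemma 2 on the normal clients hold with $K=2L$, a constant $s$ slightly below one, and a small constant $\epsilon$.

Give the abnormal clients a Gaussian linear model with coefficient $e$ and design covariance $AI$, where $A=8K/(\epsilon\varrho)$. By Lemma 2, all clients stay within $1/A\le1/2$ of $e$.

**(b)** Put $b=\varrho/(1-\varrho)>\beta$, and choose $a$ with $\beta/b<La<1$. Take $\theta^{(0)}=(1+a)e$. Give the abnormal clients coefficient $\theta^{(0)}$ and design covariance $LI$. For a small $\eta>0$ and $p\ge\eta^{-4}$, we show that the average stays in
$$S=\{xe+y:\ 1\le x\le1+2a,\ y\perp e,\ \|y\|\le\eta\}.$$
The implied constants below depend only on $\kappa$ and $\varrho$.

Suppose the average has stayed in $S$ so far. The gradients are bounded near $S$, so for small $c$, induction with (A.1) keeps all clients within $\eta^2$ of the average. Each gradient used is then within $O(\eta^2)$ of the population gradient at the average.

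Abnormal gradient norms are thus at most $La+O(\eta)$, and normal ones are at least $1-O(\eta)$. For small $\eta$, monotonicity implies that no normal weight exceeds any abnormal weight.

Put $\Gamma=\alpha M^{-1}\sum_{\mathcal A}\gamma_{t,m}$, and let $\Gamma_j$ be the corresponding sum over group $j$. Then $0\le\Gamma_j\le\Gamma/(bp)$. The coordinate along $e$ is updated by
$$x^+=x-\Gamma L(x-1-a)-\beta x\sum_j\Gamma_j+O(\Gamma\eta).$$
The main term is nondecreasing in $x$ when $\alpha L\le1$. At $x=1$ it is at least $1+\Gamma(La-\beta/b)$. At $x=1+2a$ it is at most $1+2a-\Gamma La$. Hence $x^+\in[1,1+2a]$ for small $\eta$.

Let $P$ be the projection onto $e^\perp$. The remaining coordinates are updated by
$$y^+=\Big(I-\Gamma LI-\sum_j\Gamma_jPH_jP\Big)y-x\sqrt{1-\beta^2}\sum_j\Gamma_ju_j+O(\Gamma\eta^2).$$
The matrix has norm at most $1-\Gamma L$. Since the $u_j$ have negative inner products,
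$$\Big\|\sum_j\Gamma_ju_j\Big\|\le\Big(\sum_j\Gamma_j^2\Big)^{1/2}\le\frac{\Gamma}{b\sqrt p}.$$
Thus $\|y^+\|\le(1-\Gamma L)\eta+O(\Gamma\eta^2)\le\eta$. The average stays in $S$, whose distance from $\theta_0$ is one. $\square$

### A.6 Proof of Theorem 3

Take $\mu L=1$, $\theta_0=0$ and $\theta^{(0)}=e$, and fix a unit vector $u\perp e$. Let $\Psi_\pi(x)=\pi(\|x\|)x$.

For $s\in[\mu,L]=[\kappa^{-1/2},\kappa^{1/2}]$ and $\epsilon\in[0,1)$, give a fraction $1-\epsilon$ of the normal clients the design covariances $H(1,\pm u)$. Give the rest $H(s,\pm u)$. Use both signs equally often. The average of $\Psi_\pi(\lambda\dot F_m(e))$ over the normal clients is then
$$\beta\Big\{(1-\epsilon)\psi(\lambda)+\epsilon\,\frac{1+s^2}{2s}\,\psi(\lambda s)\Big\}e.$$
Let $\Pi$ be the supremum of its norm over $\lambda>0$, and put $\varrho_\pi=\Pi/\{\Pi+\psi(1)\}$. The choice $\epsilon=0$ gives $\varrho_\pi=\varrho^*$.

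Suppose that (4.2) fails at $s$. For $\lambda$ in a neighborhood of $1$, the term $(1+s^2)\psi(\lambda s)/(2s)$ is below $\psi(1)$ by a fixed amount. Outside that neighborhood, $\psi(\lambda)$ is below $\psi(1)$ by a fixed amount. A small $\epsilon>0$ therefore gives $\Pi<\beta\psi(1)$, and so $\varrho_\pi<\varrho^*$.

Now let $\varrho>\varrho_\pi$, and put $2\delta=\varrho\psi(1)-(1-\varrho)\Pi>0$. Give the abnormal clients the loss $A\|\theta-e\|^2/2$, where $A\ge\max\{B/\delta,2/\lambda_0\}$ is a large constant. We show by induction that
$$r_t:=\|\bar\theta^{(t)}-e\|\le\frac1{A\lambda_t}.$$
This implies $\operatorname{Err}_t(\theta_0)\ge1/2$.

Local steps have length at most $\alpha/\lambda_t$. As in Lemma 1, every client is within $2\alpha\sqrt M/\{(1-\rho)\lambda_t\}\le2c/\lambda_t$ of the average.

The map $\Psi_\pi$ is continuous and vanishes at infinity. So there is $\eta>0$ such that $\|\Psi_\pi(x')-\Psi_\pi(x)\|\le\delta$ whenever $\|x'-x\|\le\eta\max\{1,\|x\|\}$. Choose $A$ large and then $c$ small. With probability tending to one, the induction hypothesis then implies two facts:

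- Each normal gradient is within $\eta\|\dot F_m(e)\|$ of $\dot F_m(e)$.
- Each abnormal gradient is within $\eta/\lambda_t$ of $A(\bar\theta^{(t)}-e)$.

Consequently,
$$r_{t+1}\le r_t\{1-\alpha\varrho A\,\pi(\lambda_tAr_t)\}+\frac\alpha{\lambda_t}\{(1-\varrho)\Pi+\delta\}.$$
The first term is nondecreasing in $r_t$, because $\alpha A\le1$ and $\pi$ is nonincreasing. Evaluating it at $r_t=1/(A\lambda_t)$ gives
$$r_{t+1}\le\frac{1-\alpha\delta A}{A\lambda_t}\le\frac{1-\nu}{A\lambda_t}\le\frac1{A\lambda_{t+1}}.\qquad\square$$

### A.7 Proof of Theorem 4

The function $x/s(x)$ is increasing. Direct calculation shows that $(1-\varrho)x-\varrho s(x)$ is positive for $x>R^*$ and negative for $x<R^*$.

Write $g_m(v)=\dot{\mathcal L}_m(\theta_0+v)$. The operator norm bound for Gaussian matrices (Vershynin, 2018, Theorem 4.4.5) and a union bound show that, with probability tending to one, all normal $g_m$ are $K$-Lipschitz for a constant $K$.

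Fix $v$ in a bounded set, and put $\omega^2=\|v\|^2+\sigma^2$. Conditioning on the residuals $X^\top v-\sigma\varepsilon$ gives
$$g_m(v)\overset{d}{=}U_mv+\omega\sqrt{U_m/n}\,Z_m.$$
Here $nU_m\sim\chi_n^2$ and $Z_m\sim N(0,I_p-vv^\top/\omega^2)$, and all these variables are independent.

Fix $\epsilon>0$. By Gaussian and chi-square tail bounds, for large $n$ each of the following fails with probability at most $e^{-c_\epsilon n}$:
$$\big|\|g_m(v)\|-s(\|v\|)\big|\le\epsilon\ \text{ and }\ \big|\langle g_m(v),v\rangle-\|v\|^2\big|\le\epsilon;\tag{A.5}$$
$$\big|\langle g_m(v),g_k(v)\rangle-\|v\|^2\big|\le\epsilon\qquad(k\ne m).\tag{A.6}$$

**(a)** Take an $\epsilon$-net of $\{\|v\|\le R_0\}$ with at most $(3R_0/\epsilon)^p$ points. The probability that (A.5) fails for more than $\epsilon M$ clients at some net point is at most
$$(3R_0/\epsilon)^p\,2^M e^{-c_\epsilon\epsilon nM}\to0.$$
By the Lipschitz property, at every $v$ in the ball all but $\epsilon M$ normal clients satisfy (A.5) with $C\epsilon$ in place of $\epsilon$.

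Let $x\in[R,R_0]$, $\lambda=1/s(x)$ and $\|u\|=1$. Since $\|\Psi\|\le1/2$, we obtain
$$\lambda\langle V_\lambda(\theta_0+xu),u\rangle\ge\frac{(1-\varrho)x}{2s(x)}-C\epsilon\ge\frac{(1-\varrho)R}{2s(R)}-C\epsilon.$$
For small $\epsilon$, the right side exceeds $\varrho/2$ by a positive constant.

Define $R_t\in[R,R_0]$ by $s(R_t)=1/\lambda_t$. On this interval, $x/s(x)$ and the derivative of $\log s$ with respect to $\log x$ are bounded above and away from zero. So Lemma 1 applies. After $C/\alpha$ rounds we have $R_t=R$, and $d_t=o(1)$ throughout.

**(b)** Apply (A.5) and (A.6) at $v=\theta^{(0)}-\theta_0$, with a union bound over clients and pairs. Uniformly, $\|g_m\|=s(R)+o_p(1)$ and $\langle g_m,g_k\rangle=R^2+o_p(1)$ for $k\ne m$. Since $M\to\infty$,
$$\max_{w\in[0,1]^{\mathcal G}}\Big\|\sum_{m\in\mathcal G}w_mg_m\Big\|\le\{R+o_p(1)\}|\mathcal G|.$$
Because $(1-\varrho)R<\varrho s(R)$, Lemma 2 applies with the abnormal losses $A\|\theta-\theta^{(0)}\|^2/2$ for every large constant $A$. Taking $A\ge s(R)/\eta$ keeps all clients within $\eta$ of $\theta^{(0)}$. $\square$
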